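# How unstable can a most-stable matching be in the Hospitals / Residents problem with Couples?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An instance of the Hospitals / Residents problem with Couples (HRC) may have no stable matching, and MIN BP HRC asks for a matching with the fewest blocking pairs. In experiments this minimum is tiny. We ask how large it can be when there are $n_1$ residents. However many hospitals there are, a matching with at most $n_1^3$ blocking pairs can be found in polynomial time. This is optimal up to a constant factor: it is NP-hard to distinguish instances with a stable matching from those in which every matching has at least $n_1^3/65$ blocking pairs. With just one couple the worst case is $\Theta(n_1)$, and MIN BP HRC is already NP-hard to approximate within $n_1^{1-\varepsilon}$. For any fixed number of couples, the problem is approximable within $O(n_1)$, and it is solvable in polynomial time once any one of the three kinds of preference list has bounded length. Finally, with $n_2$ hospitals, the worst case is $\min\{n_1^3,n_1n_2\}$ up to a factor $O(\log^8 n_1)$. This last upper bound is an existence result only.

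## 1 Introduction

**The Hospitals / Residents problem with Couples.** Clearing houses for junior doctors often let two applicants submit a joint preference list. An instance $I$ of HRC has $n_2$ hospitals and $n_1=s+2c$ residents, who form $s$ *singles* and $c$ *couples*. A single strictly ranks some hospitals. A couple $(r,r')$ strictly ranks some ordered pairs $(h,h')$, where $h=h'$ is allowed. We call the items on these lists *entries*.

Each hospital $h$ has $q_h\ge1$ posts and strictly ranks its applicants. We write $m$ for the total length of the hospitals' lists. A *matching* gives each single and each couple at most one of its entries, within the capacities.

We regard a free post as occupied by a dummy ranked below every resident. A hospital is *open to* a resident $r$ if it ranks one of its occupants below $r$. The stability definition of McDermid and Manlove then takes the following compact form.

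**Definition 1 ([17]).** An entry *blocks* a matching $M$, forming a *blocking pair* with its owner, if both conditions below hold.

1. The owner is unassigned or prefers the entry to its assignment.
2. Each resident whom the entry would move can be given a separate post at the new hospital, whose occupant is ranked below that resident. The post of a partner who does not move may not be used.

A matching with no blocking pair is *stable*, and $I$ is *solvable* if it has one.

**Existing algorithmic results for HRC.** Every instance without couples is solvable [12]. With couples this fails [21], and solvability is NP-complete to decide [20] and W[1]-hard with parameter $c$ [16]. Following [15], the prefix $(\alpha,\beta,\gamma)$ bounds the list lengths of singles, couples and hospitals respectively, with $\infty$ meaning no bound.

**Most-stable matchings.** Let $bp(I)$ be the least number of blocking pairs of a matching in $I$. MIN BP HRC asks for a matching that attains it, called *most-stable*. Biró, Manlove and McBride [4] proved that this problem is NP-hard to approximate within $n_1^{1-\varepsilon}$.

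Manlove, McBride and Trimble [15] studied restricted lists and gave exact models. In 28,000 random instances they never found $bp(I)>2$. Csáji et al. [10] corrected a hardness proof in [15] and established inapproximability within $m^{1-\varepsilon}$ when each couple has one entry. These hardness results use an unbounded number of couples.

**Contribution of this work.** The experiments in [15] raise the question of how many blocking pairs a given number of residents can force. A couple may have $n_2^2$ entries, so it is not evident that $bp(I)$ is bounded by any function of $n_1$.

In Section 2 we show that the answer is $\Theta(n_1^3)$. Unless P = NP, this is also the best polynomial-time approximation ratio on unsolvable instances. In Section 3 we show that one couple can force $\Theta(n_1)$ blocking pairs and makes the problem hard to approximate. We also classify $(\alpha,\beta,\gamma)$-MIN BP HRC for every fixed number of couples. In Section 4 we determine the dependence on the number of hospitals, up to logarithmic factors.

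**Related work.** Nguyen and Vohra [18] used Scarf's lemma and rounding to restore stability by small changes of capacity. Csáji [9] showed that finding such a solution is PPAD-hard. We also use Scarf's lemma, but keep the capacities fixed.

Ostrovsky and Rosenbaum [19] state a cubic lower bound on the number of blocking triples in three-dimensional matching, where all agents rank pairs. By Theorem 8, no such bound holds for HRC when $n_2=O(n_1)$.

W[1]-hardness is known for minimising blocking pairs among roommates [8], and for making a given pair stable by deleting acceptable pairs [5]. Our reduction from Clique is in the spirit of the latter result.

## 2 Bounds in terms of the number of residents

Suppose that a couple lists one hospital for its first member together with $2c$ different hospitals for its second. The members of couples already placed cannot occupy all $2c$, so the first member may apply alone and the second can be placed afterwards. This idea resembles the high-degree rule of kernelisation [6]. It gives the following result, proved in Appendix A.

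**Theorem 2.** In an instance of $(\alpha,\beta,\gamma)$-HRC, where the bounds may be infinite, one can find in polynomial time a matching whose number of blocking pairs is at most
$$8c^3+2c\min\{\alpha,\gamma,s\}\le n_1^3 .$$

The cubic term is necessary, as Appendix B shows.

**Theorem 3.** The following hold even with unit capacities and no singles.

(i) For every $N\ge2$, some instance with $4N$ residents has $bp(I)\ge N^2(N-1)$.

(ii) It is NP-hard to distinguish $bp(I)=0$ from $bp(I)\ge n_1^3/65$.

An algorithm with a finite ratio on all instances would decide solvability. We therefore state the approximation threshold for unsolvable instances. Its proof is also in Appendix B.

**Corollary 4.** On unsolvable instances, MIN BP HRC is approximable within $n_1^3$, but not within $n_1^3/65$ unless P = NP.

## 3 Complexity results for a fixed number of couples

In Appendix C we build a gadget, containing no couples, that turns one blocking pair into many. It yields the next theorem.

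**Theorem 5.** Consider instances with one couple and unit capacities.

(i) For every $B\ge4$, some instance with $6B+3$ residents has $bp(I)\ge B-3$.

(ii) For every $\varepsilon\in(0,1)$, MIN BP HRC is NP-hard to approximate within $n_1^{1-\varepsilon}$. Unless FPT = W[1], this ratio cannot be achieved in time $f(bp(I))\,|I|^{O(1)}$ for any computable $f$.

On the positive side, we can guess the blocking pairs, as in the presolve step of [15].

**Proposition 6.** Given $I$ and $k$, one can find a most-stable matching, or report that $bp(I)>k$, in time $|I|^{O(c+k+1)}$.

*Proof.* Suppose that a most-stable matching $M^*$ has at most $k$ blocking pairs. Guess the assignments of the couples in $M^*$, and the set $S$ of its blocking pairs that involve singles.

Form an instance $I'$ from the singles and the remaining posts, with the pairs in $S$ deleted. Whenever an acceptable pair $(r,h)\notin S$ is such that $h$ holds a couple's member ranked below the single $r$, call $r$ *protected* and delete everything below $h$ from the list of $r$. The singles' part of $M^*$ is stable in $I'$ and assigns every protected single.

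Replace that part by the hospital-optimal stable matching of $I'$. This assigns the same singles as any other stable matching, and gives each hospital the same number of residents, namely its best stable partners [13, Section 1.6]. We may thus label the posts so that no occupant gets worse. Hence no couple gains a blocking pair.

Suppose that a pair $(r,h)\notin S$ now blocks, with $r$ single. Protected singles are assigned, so the pair was not removed by truncation, and $h$ holds no couple's member ranked below $r$. The pair therefore blocks in $I'$, a contradiction. So the best matching over all guesses is most-stable. ∎

**Theorem 7.** Fix the number of couples $c\ge1$. Then MIN BP HRC is approximable within $O(n_1)$. Moreover, $(\alpha,\beta,\gamma)$-MIN BP HRC is solvable in polynomial time if at least one of $\alpha,\beta,\gamma$ is a finite constant, and is NP-hard if all three are infinite.

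*Proof.* For the approximation, apply Proposition 6 with $k=0$, and use Theorem 2 if $I$ is unsolvable.

If $\alpha$ or $\gamma$ is finite, Theorem 2 bounds $bp(I)$ by a constant. If $\beta$ is finite, a stable matching of the singles alone shows that $bp(I)\le c\beta$. Proposition 6 applies in each case. Hardness follows from Theorem 5 on adding $c-1$ couples with private hospitals. ∎

## 4 Bounds in terms of the number of hospitals

The instances of Theorem 3 have far more hospitals than residents. The following result shows that this is unavoidable.

**Theorem 8.** Every instance of HRC, with arbitrary capacities, satisfies $bp(I)=O\big(m\log^8(n_1+n_2)\big)$.

In particular, no gap-introducing reduction can raise the factor $m^{1-\varepsilon}$ of [10] to $m^{1+\varepsilon}$ on unsolvable instances. The proof finds a fractional solution that is spread out at every scale, and then rounds it without exceeding any capacity. It is given in Appendix D, along with the proof of our last result.

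**Theorem 9.** Let $n_1\ge12$, $n_2\ge3$ and $\Lambda=\min\{n_1^3,n_1n_2\}$. The maximum of $bp(I)$, over instances with at most $n_1$ residents and at most $n_2$ hospitals, is $\Omega(\Lambda)$ and $O(\Lambda\log^8n_1)$.

## 5 Concluding remarks

The small values observed in [15] do not extend to the worst case, even with one couple. Two gaps remain in our bounds. With $c\ge1$ couples and $s\ge1$ singles, the worst case lies between $\Omega(c^3+s)$ and $O(c^3+cs)$. These agree when $c$ is fixed or $c\ge\sqrt s$, but not in between. We also do not know whether Theorem 8 needs any logarithmic factor.

# Appendix

## A A polynomial-time algorithm with a cubic guarantee

We prove Theorem 2, and may assume that $c\ge1$. The algorithm has four phases.

**Phase 1.** Find a stable matching $M_0$ of the singles, leaving the couples unassigned. Call a couple's entry *viable* if it blocks $M_0$. The entry $(h,h')$ of $(r,r')$ has two *halves*, $(r,h)$ and $(r',h')$. If $(r,h)$ is a half of a viable entry, then $h$ is open to $r$ in $M_0$.

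For each couple, scan its viable entries from best to worst. *Skip* an entry if one of its halves already belongs to $2c$ kept entries, and *keep* it otherwise. When a half reaches $2c$ kept entries, append it to the couple's *proposal list*. Stop the scan if $L=8c(c-1)+1$ entries have been kept.

**Phase 2.** Starting from $M_0$, let the couples run deferred acceptance along their proposal lists. A proposal $(r,h)$ offers only $r$ to $h$. If $h$ is open to $r$, then $r$ displaces its worst occupant. A couple whose member is refused or displaced proposes its next half. Displaced singles wait.

Call a hospital *touched* if it holds a couple's member. A hospital accepts its first proposal and remains touched thereafter. An untouched hospital has the same occupants as in $M_0$.

**Phase 3.** Consider the couples in turn.

- Suppose the couple holds a half. Its $2c$ kept entries with that half send the other member to $2c$ distinct hospitals, of which at most $2c-1$ are touched. Choose an untouched one.
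- Suppose it holds no half and has $L$ kept entries. At most $2c-2$ hospitals are touched, and each occurs in at most $4c$ kept entries. Choose a kept entry that avoids them.
- Otherwise, leave the couple unassigned.

The chosen entry is viable, so each arriving resident can displace a worse occupant. Call the result $M_1$. No post is vacated, so at most $2c$ singles have been displaced.

**Phase 4.** Freeze the posts held by couples, and let the displaced singles resume deferred acceptance on the other posts. Call the result $M_2$.

**Blocking pairs of singles.** The occupant of each post only improves during the algorithm. Thus only displaced singles can block $M_1$, giving at most $2c\alpha$ pairs.

If a single prefers an untouched hospital to its assignment in $M_2$, then that hospital was not open to it in $M_0$, or rejected it in Phase 4. So singles block $M_2$ only with touched hospitals, giving at most $2c\min\{\gamma,s\}$ pairs.

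**Blocking pairs of couples.** Fix a couple and $M\in\{M_1,M_2\}$. At most $2c$ of its entries have the form $(h,h)$ with $h$ touched. We claim that every other entry $e$ that blocks $M$ was kept.

First, $e$ is viable. If $e=(h,h)$, both members move, and this follows because posts only improve. Otherwise, each half $(r,h)$ of $e$ either belongs to $M$ or has $h$ open to $r$ in $M$. In both cases $h$ was open to $r$ in $M_0$.

Next, the scan reached $e$. If the couple is assigned, then $e$ precedes its assigned entry, which was kept. If it is unassigned, the scan was not stopped.

Suppose that $e$ was skipped. Then some half $(r,h)$ of $e$ was already on the proposal list. Any half held at the end of Phase 2 was appended later, because it belongs to the assigned entry, which was kept after $e$ was scanned. Hence $(r,h)$ was proposed and rejected. From then on $h$ is touched and is not open to $r$, and Phase 3 does not place $r$ there. So $e$ cannot block, a contradiction.

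Each couple therefore has at most $L+2c\le8c^2$ blocking pairs. The better of $M_1$ and $M_2$ meets the stated bound, and $8c^3+2cs\le(2c+s)^3$. ∎

## B Inapproximability result for MIN BP HRC

All hospitals in this section have capacity 1.

**The chain.** Take hospitals $h_0,\dots,h_N$ and singles $s_1,\dots,s_N$, where $s_i$ lists $h_{i-1}$ and then $h_i$. Add a *crowd* of $N$ couples, each listing all pairs $(h_i,h_j)$ with $i\ne j$ and $i,j\ge1$. For $i\ge1$, hospital $h_i$ ranks $s_i$ first, then the crowd's members, and then $s_{i+1}$ if it exists.

Consider a matching that no single blocks. Suppose a crowd couple occupies $h_i$ and $h_j$, where $i<j$. Then $s_{i+1}$ is not at $h_i$, so it must be at $h_{i+1}$, which ranks it first. Inductively $s_j$ is at $h_j$, a contradiction. So the crowd is unassigned.

Suppose also that no resident from outside the chain occupies $h_0$. Then $s_1$ is at $h_0$, and inductively every $s_i$ is at $h_{i-1}$. All $N^2(N-1)$ entries of the crowd now block.

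**Removing the singles.** Give each single $r$ a new partner and $N^3$ private hospitals $d_1,d_2,\dots$ for that partner. Replace each entry $h$ of $r$ by $(h,d_1),(h,d_2),\dots$.

Every matching of the new instance projects to one of the old. A blocking pair of a single in the projection gives $N^3$ blocking pairs, and those of the original couples are preserved. Conversely, a stable matching lifts to a stable matching by always using $d_1$. Applying this transformation to the chain proves Theorem 3(i).

**The reduction.** Satisfiability is NP-complete when every clause has three literals and every literal occurs exactly twice [3]. Given such a formula with $v$ variables, take the chain with $N=2000v$ and add the following agents.

- Each variable $x$ has hospitals $p_x,p'_x$. Each clause has one hospital.
- Each literal $\ell$ of $x$ has hospitals $a_\ell^1,a_\ell^2$ and a couple $C_\ell$, which lists $(p_x,p'_x)$ and then $(a_\ell^1,a_\ell^2)$.
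- The $i$th occurrence of $\ell$ has a single $b_\ell^i$, who lists $a_\ell^i$ and then the hospital of its clause.
- A single $y$ lists every $p_x$, then every clause hospital, and finally $h_0$.

Hospital $p_x$ prefers the member of $C_x$ to that of $C_{\bar x}$, and $p'_x$ has the opposite preference. Hospital $a_\ell^i$ prefers the couple's member to $b_\ell^i$. Hospital $h_0$ ranks $y$ first, and the other hospitals on the list of $y$ rank it last. Unspecified orders are arbitrary.

Given a satisfying assignment, give the couples of false literals their first choice and those of true literals their second. Put $b_\ell^i$ at $a_\ell^i$ when $\ell$ is false. Give each clause hospital its best single among the true literals. Put $y$ at $h_0$ and each $s_i$ at $h_i$. Every entry preferred by its owner involves a hospital with a better occupant, so the matching is stable.

Conversely, suppose that no single blocks and that $y$ is at $h_0$. Then every $p_x$ and every clause hospital is occupied. Declare $\ell$ true if $C_\ell$ has its second choice. This is consistent because $p_x$ is occupied. Each clause hospital holds some $b_\ell^i$, who does not block with $a_\ell^i$, so $\ell$ is true. The formula is therefore satisfiable.

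After removing the singles, we have $bp(I)=0$ for a satisfiable formula and $bp(I)\ge N^2(N-1)$ otherwise. There are $n_1=4N+12v+2$ residents, and
$$(n_1+6)^3\le(4.01N)^3\le65N^2(N-1).$$
This proves Theorem 3(ii). ∎

**Proof of Corollary 4.** The upper bound is Theorem 2. For the lower bound, add three couples that list $(t_0,t_1)$, $(t_1,t_2)$ and $(t_2,t_0)$ respectively, where each new hospital $t_i$ prefers the first member of a couple to the second. This adds six residents and increases $bp(I)$ by exactly 1. The optimum is now either 1 or greater than $n_1^3/65$. ∎

## C Instances with a single couple

### C.1 Making entries firm

Cechlárová and Fleiner [7] replace an edge by a short preference cycle. We need a replacement that still works when many blocking pairs are allowed.

A *circle* of order $B$ consists of singles $x_i$ and unit-capacity hospitals $g_j$, with $i,j\in\mathbb Z_{2B}$, all mutually acceptable. The *length* of $(x_i,g_j)$ is $j-i$, taken in $\{0,\dots,2B-1\}$. Singles prefer longer pairs, and hospitals prefer shorter ones.

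One further unit-capacity hospital $h$ appears on the list of every $x_i$. Some further residents, the *outsiders*, appear on the list of every $g_j$. All these further agents are ranked as though they had length $B-\frac12$.

Given a matching $M$, call its pairs of the form $(x_i,g_j)$, and their members, *internal*. The *defect* $d$ is $2B$ minus the number of internal pairs.

**Lemma 10.** If some $x_a$ is unassigned or some $g_b$ is empty, then at least $B-2d$ pairs $(x_i,g_j)$ with exactly one internal member block $M$.

*Proof.* Say that an internal pair $(x_i,g_j)$ of length $\ell$ *covers* $i+1,\dots,i+\ell$. Let $w(t)$ count the internal pairs covering $t$. Then
$$w(t+1)-w(t)=\mathbf 1[g_t\text{ is not internal}]-\mathbf 1[x_t\text{ is not internal}],$$
so any two values of $w$ differ by at most $d$.

Let $x_a$ and $g_b$ be non-internal. An internal hospital prefers $x_a$ exactly when its pair covers $a$. An internal single prefers $g_b$ exactly when its pair does not cover $b+1$.

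If $x_a$ is unassigned, choose any non-internal $g_b$. Then $x_a$ blocks with $w(a)$ internal hospitals. Also $g_b$ is open to the $B$ singles at length less than $B$, and at least $B-d-w(b+1)$ of these are internal and prefer it.

If $g_b$ is empty, choose any non-internal $x_a$. Then $g_b$ blocks with $2B-d-w(b+1)$ internal singles. Also $x_a$ prefers all but at most $B$ of the $g_j$ to its assignment, so it blocks with at least $w(a)-B$ internal hospitals.

In each case the total is at least $B-2d$. ∎

Let $I$ have unit capacities and one couple $(r,r')$, whose only entry is $(z,z')$ with $z\ne z'$. Declare some entries *firm*, including that of the couple. We form an instance $I_B$ by giving each firm entry its own circle.

For a firm entry $h$ of a single $y$, make $y$ the only outsider. Replace $h$ on the list of $y$ by all the $g_j$, with $g_B$ first. Replace $y$ on the list of $h$ by all the $x_i$, with $x_0$ first. For the couple, do the same with $(y,h)=(r,z)$, so that its entries become the pairs $(g_j,z')$.

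**Lemma 11.** A matching of $I$ that no firm entry blocks gives a matching of $I_B$ with the same number of blocking pairs. If every matching of $I$ is blocked by a firm entry, then $bp(I_B)\ge B-3$.

*Proof.* For the first statement, fill the circle of $(y,h)$ as follows.

- If $y$ is at $h$, use all pairs of length $B$, but replace $(x_0,g_B)$ by $(x_0,h)$ and $(y,g_B)$.
- If $y$ is not at $h$ and $h$ is not open to $y$, use all pairs of length 0.
- Otherwise use all pairs of length $2B-1$. Here $y$ does not prefer $h$ or, for the couple, $z'$ is not open to $r'$.

In each case no blocking pair involves the circle. The status of the other entries is unchanged.

For the second statement, take a matching of $I_B$ with fewer than $B-3$ blocking pairs. A circle of defect $d\ge1$ has at least $d-1$ unassigned singles and at least $d-1$ empty hospitals, which block with each other. If Lemma 10 applied, there would be at least $B-2d+(d-1)^2\ge B-3$ blocking pairs.

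So each circle either has $d=0$, or has $d=1$ with $y$ at some $g_j$ and some $x_i$ at $h$. Assigning $y$ to $h$ in the latter case gives a matching of $I$. Some firm entry blocks it, and the circle of that entry has $d=0$.

In this circle, each pair of length less than $B$ has a single who blocks with $h$. Each remaining pair has a hospital that blocks with $y$, or with the couple. This gives $2B$ blocking pairs, a contradiction. ∎

### C.2 Proof of Theorem 5

Take a couple $(r,r')$, a single $t$ and hospitals $z,z'$ with the lists
$$(r,r'):\ (z,z'),\qquad t:\ z\ \ z',\qquad z:\ r\ \ t,\qquad z':\ t\ \ r'.$$
If the couple is assigned, then $(t,z')$ blocks. If $t$ is at $z$, the couple blocks. If $z$ is empty, then $(t,z)$ blocks. Making all three entries firm proves (i). The same argument shows that, in a larger instance, one of these entries blocks unless another resident occupies $z$.

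For (ii), take an instance of Clique with target size $k$ and at least one edge. We build a digraph with $T=k+\binom k2$ *stages*. Each of the first $k$ stages has one *choice* for every vertex. Each later stage corresponds to a pair $i<j\le k$, and has one choice for every ordered pair $(u,v)$ of adjacent vertices.

There are *junctions* $a_0,\dots,a_T$ and an arc $a_T\to z$. A stage $\tau$ with $p$ choices has its own nodes $b_1,\dots,b_p$ and choice nodes $o_1,\dots,o_p$, with arcs
$$a_{\tau-1}\to b_1,\qquad b_i\to b_{i+1}\ (i<p),\qquad b_i\to o_i,\qquad o_i\to a_\tau .$$
Call all these arcs *ordinary*. In the stage for $i<j$, add *check arcs* from the choice $(u,v)$ to the choice $u$ of stage $i$ and to the choice $v$ of stage $j$.

We add this digraph to the instance above. Each node except $a_0$ is a unit-capacity hospital. Each node $v\ne z$ has a single $r_v$, who lists $v$ itself (unless $v=a_0$), then the heads of its check arcs, and then the heads of its ordinary arcs. The single of $b_i$ prefers $b_{i+1}$ to $o_i$.

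A hospital $v\ne z$ of the digraph ranks first the singles arriving along ordinary arcs, then those arriving along check arcs, and $r_v$ last. Hospital $z$ ranks $r_{a_T}$ first. All entries are firm except those of the arcs $b_i\to b_{i+1}$.

Suppose there is a $k$-clique. Take the ordinary path from $a_0$ to $z$ through the corresponding choices. Send each single on the path to the next node, every other $r_v$ to $v$, and $t$ to $z'$. The head of each check arc leaving the path then holds a better resident. Only arcs $b_i\to b_{i+1}$ can block, and at most one does so in each stage. Hence $bp(I_B)\le T$.

Conversely, suppose that no firm entry blocks a matching. Mark the arc $u\to v$ whenever $r_u$ is at $v\ne u$. The marked arcs form disjoint paths and cycles. Every node $v\ne a_0$ with a marked outgoing arc has a marked incoming arc, since otherwise $(r_v,v)$ blocks. Also $z$ must hold $r_{a_T}$. So there is exactly one marked path, and it runs from $a_0$ to $z$.

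This path visits every junction. It uses no check arc, since it would then have to revisit a junction. It therefore contains exactly one choice from each stage. Every directed cycle contains a junction, so there are no marked cycles.

Let $o$ be the head of a check arc leaving the path. That arc does not block, so $o$ holds a single other than $r_o$. Hence $o$ lies on the path. The vertices chosen in the first $k$ stages are thus pairwise adjacent. By Lemma 11, $bp(I_B)\ge B-3$ when there is no $k$-clique.

Let $P$, polynomial in the size of the graph, bound $T$ and the numbers of residents and entries of $I$. Take $B=(7P^2)^{\lceil1/\varepsilon\rceil}$. Then $B\le n_1\le3BP$, so
$$Tn_1^{1-\varepsilon}\le3B/7<B-3 .$$
An $n_1^{1-\varepsilon}$-approximation therefore decides Clique. On yes-instances the optimum is at most $T$, which depends only on $k$. The parameterised statement follows by running the algorithm with a time limit, since Clique is W[1]-hard. ∎

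## D Proofs of Theorems 8 and 9

### D.1 Theorem 9 from Theorem 8

For the upper bound, use Theorem 2 if $n_2\ge n_1^2$. Otherwise use Theorem 8 with $m\le n_1n_2$. The lower bound needs two constructions, both with unit capacities.

First let $u=\lfloor n_1/6\rfloor$ and $t=\min\{\lfloor n_2/3\rfloor,\lfloor u/2\rfloor\}$. Take $t$ triples of hospitals $h_i^0,h_i^1,h_i^2$ and three groups of $u$ couples. Group $j\in\mathbb Z_3$ lists $(h_i^j,h_i^{j+1})$ for every $i$. Hospitals prefer all first members to all second members.

Each triple holds at most one couple, so each group has at least $u/2$ unassigned couples. If a triple is empty or holds a couple from group $j$, then all unassigned couples of group $j+1$ block there. Thus $bp(I)\ge tu/2$, which suffices when $n_2<2n_1$ or $n_1<80$.

Otherwise, take a circle of order $B=\lfloor n_1/5\rfloor$ with its extra hospital $h$. Its outsiders form $\lfloor B/16\rfloor$ couples, each listing all pairs of distinct $g_j$. Consider a matching of defect $d$.

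- If $d>B/4$, an unassigned single blocks with at least $B/8$ empty hospitals.
- If $1\le d\le B/4$, then Lemma 10 applies, because outsiders arrive in twos and $h$ takes only one single. Singles have at least $B/2$ blocking pairs.
- If $d=0$, then either $B$ singles block with $h$, or $B$ hospitals are open to all outsiders. The latter gives $\Omega(B^3)$ blocking pairs.

Give each single a partner as in Appendix B, but let all partners share the same $W=n_2-2B-1\ge4B$ new hospitals. At least $W/2$ of these are empty in any matching. Hence $bp(I)=\Omega(\min\{B^3,BW\})=\Omega(\Lambda)$. ∎

### D.2 A spread fractional solution

Let $n=n_1+n_2$. We may assume that $n$ is large, since always $bp(I)\le nm$. Put
$$K=\lceil\log^7n\rceil,\qquad J=\lceil\log_2n\rceil,\qquad\delta=\log^{-5/2}n .$$
We leave the singles unassigned. From now on an *agent* is a couple or a hospital, and $q_C=1$ for a couple $C$.

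A *star* $\sigma$ of a couple consists of a hospital, its *centre*, and a set $N_\sigma$ of at least $K$ other hospitals, its *leaves*. For each leaf $v$ there is an *option* $(\sigma,v)$, which *involves* the couple, the centre and $v$. Each agent also has an *idle* option involving only itself.

A weighting $w\ge0$ of the options is *feasible* if, for each agent $v$, the options involving $v$ have total weight $q_v$. Write $w(\sigma)$ for the total weight of a star, and $w(v,v')$ for the weight involving both $v$ and $v'$. For a hospital $h$, put
$$\mu_j(h)=w_{\mathrm{idle}(h)}+\sum_{\sigma:\ h\in N_\sigma,\ |N_\sigma|\ge2^jK}w_{\sigma,h}.$$

**Lemma 12.** Suppose there are at most $n^3$ stars, and a feasible weighting $w^0$ such that:

(a) the options of each star have equal weight;

(b) $w^0(v,v')\le2\min\{q_v,q_{v'}\}/K$ for distinct agents;

(c) $\mu_0^0(h)\ge q_h/2$, and $\mu_j^0(h)\ge2^{-j-1}$ for $1\le j\le J$, for every hospital $h$.

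Then some random integral feasible weighting $W$ has $\mathbb EW_o\le2w_o^0$ for every option $o$.

We prove this in Section D.3. We also use the following form of Scarf's lemma [22]; see [1, 18].

**Lemma 13.** Let $Q$ be a non-negative matrix with no zero column, and let $b$ be a positive vector. Suppose each row strictly ranks the columns in which it is positive. Then $\{x\ge0:Qx\le b\}$ has a vertex $x$ with the following property. For every column $k$, some tight row $i$ has $Q_{ik}>0$ and ranks every $k'$ with $Q_{ik'}x_{k'}>0$ at least as highly as $k$.

**Proof of Theorem 8.** We define a system for Lemma 13. A *column* is a triple $(C,F,j)$, with *level* $j\in\{0,\dots,J-1\}$. Here $F$ is a non-empty set of entries of the couple $C$ which, read as unordered pairs, form a simple graph of minimum degree at least $2^jK$. The column puts load 1 on $C$ and load $\deg_F(h)/|F|$ on $h$. There are two kinds of row, with ties broken arbitrarily.

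- Row $C$ bounds the load on $C$ by 1. It ranks columns by their worst entry.
- Row $(h,i)$, for $1\le i\le J$, bounds the load on $h$ from levels below $i$ by $q_h-2^{-i}$. It ranks columns by the worst resident they send to $h$.

Take $x$ from Lemma 13, and call a column *used* if its value is positive. As $x$ is a vertex, at most $nJ$ columns are used. For each used column and each vertex of its graph, create a star centred there whose leaves are the neighbours of that vertex. Give each of its options weight $x_{C,F,j}/(2|F|)$. Put the remaining capacity on the idle options.

Condition (a) is immediate. Condition (b) follows from $\deg_F(h)/|F|\le2/K$ and $1/|F|\le\deg_F(h)/(K|F|)$. For (c), half of the load that any column puts on $h$ uses $h$ as a leaf. Moreover, row $(h,j)$ leaves weight at least $2^{-j}$ to the idle option and to levels at least $j$.

Lemma 12 now gives a random matching, on reading each non-idle option as the entry from which it arose. Let $a(C)$ count the distinct hospitals on the list of $C$, so that $\sum_Ca(C)\le m$. Singles have at most $m$ entries in all. A couple $C$ has at most $3a(C)$ entries that have the form $(h,h)$ or leave a member in place. It remains to count blocking entries that move both members to distinct hospitals.

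For $0\le j<J$, call an entry $e$ of $C$ with distinct hospitals *$j$-closed* if one of the following holds.

1. Row $C$ is tight, and all entries in the used columns of $C$ are at least as good as $e$.
2. For a half $(r,h)$ of $e$, some row $(h,i)$ with $i>j$ is tight, and the used columns of levels below $i$ send to $h$ only residents at least as good as $r$.

In the first case $e$ never blocks. In the second, $h$ is open to $r$ only if it has a free post or a resident from a level at least $i$. The corresponding options have total weight $2^{-i}$. So a $j$-closed entry is counted with probability at most $2^{1-i}\le2^{-j}$.

Let $U_j$ be the set of entries of $C$ with distinct hospitals that are not $j$-closed, and let $U_J$ contain all those with distinct hospitals. By Lemma 13, every column of level $j$ contains a $j$-closed entry. Thus the simple graph underlying $U_j$ has no subgraph of minimum degree at least $2^jK$. This gives $|U_j|\le2^{j+1}Ka(C)$, which also holds for $j=J$ because $2^J\ge n$.

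The expected count for $C$ is therefore at most
$$|U_0|+\sum_{j<J}2^{-j}|U_{j+1}|=O\big(KJ\,a(C)\big).$$
Summing over the couples proves the theorem. ∎

### D.3 Proof of Lemma 12

We fix one hospital for each couple by a random process, after which the problem is bipartite. The process draws on the nibble method (see [14]) and on random-walk rounding [2]. A small correction at each step keeps the weighting exactly feasible. All implied constants are absolute, and $x\asymp y$ means that $x=O(y)$ and $y=O(x)$.

**The process.** Initially all couples are *waiting*. When $k$ are waiting, choose one of them, $C$, uniformly. Choose $\sigma$, one of its stars or its idle option, with probability $w(\sigma)$. The couple becomes *settled*, and all its weight moves to $\sigma$.

If $\sigma$ has a centre $u$, one post of $u$ is then set aside, and the options of $\sigma$ cease to involve $u$. Let $b_v$ be the remaining capacity of $v$, with $b_v=1$ for every couple. We write $v\in o$ if $o$ currently involves $v$, and we maintain
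$$\sum_{o\ni v}w_o=b_v. \tag{1}$$
Options of weight zero and hospitals with $b_h=0$ are dropped from the linear algebra.

Let $b_h\lambda_h$ be the weight of the waiting couples' stars centred at $h$. Then $0\le\lambda_h\le1$ and $\Pr(u=h)=b_h\lambda_h/k$. Define a martingale $\xi_h$ that starts at 1 and, while $b_h>0$, is multiplied at each step by
$$\frac{1-\mathbf 1[u=h]/b_h}{1-\lambda_h/k}.$$

For a vector $f$ indexed by agents, put $f(o)=\sum_{v\in o}f_v$. Each step will use a random correction vector $\varphi$ of mean zero. Let $\Theta_o$ start at 1 and be multiplied by $1-\varphi(o)$ at each step that begins with $w_o>0$.

We monitor four kinds of quantity, all initially 1:

- each $\Theta_o$;
- the average of $\xi_v$ over each $N_\sigma$;
- each $\xi_h$ with $q_h\ge1/\delta$;
- for each $h$ and $0\le j\le J$, the ratio
$$Y_{h,j}=\frac1{\mu_j^0(h)}\Big(w^0_{\mathrm{idle}(h)}+\sum_{\sigma:\ h\in N_\sigma,\ |N_\sigma|\ge2^jK}\frac{w(\sigma)}{|N_\sigma|}\Big).$$

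The process *fails*, and stops, if one of these leaves $[0.9,1.1]$. Until then we also maintain
$$w_o=\zeta_o\,\theta_o\,w_o^0\prod_{h\in o}\xi_h,\qquad\theta_o\in[0.8,1.2]. \tag{2}$$
Here the product is over hospitals. The factor $\zeta_o$ is constant on each star, and equals 1 unless $o$ belongs to a settled couple. Steps 1–4 analyse one move from such a state.

**Step 1: the weights remain spread.** By (2) and the monitored averages, $w_{\sigma,v}\asymp\xi_vw(\sigma)/|N_\sigma|$. Using $Y_{h,j}$, we get $\mu_j(h)\asymp\xi_h\mu_j^0(h)$.

By definition $\xi_h\ge b_h/q_h$, while $b_h\ge\mu_0(h)\asymp\xi_hq_h$. Hence $\xi_h\asymp b_h/q_h$. If $b_h>0$, then also $\xi_h\ge\delta$: either $\xi_h$ is monitored or $1/q_h>\delta$. It follows that
$$w_{\sigma,v}=O\big(w(\sigma)/|N_\sigma|\big),\qquad\mu_0(h)=\Omega(1),\qquad\mu_j(h)=\Omega(\delta2^{-j}). \tag{3}$$

We also have
$$w(v,v')=O\big(\min\{b_v,b_{v'}\}/K\big),\qquad\lambda_h/k=O(1/K). \tag{4}$$
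For a settled couple and a hospital, the first bound follows from (3). In all other cases only options of waiting couples contribute, and it follows from (2), condition (b) and $\xi_h\asymp b_h/q_h$. Summing over the waiting couples gives the second bound.

**Step 2: a Sobolev-type inequality.** Put $\mathcal E(f)=\sum_ow_of(o)^2=f^{\mathsf T}Gf$, so that $G_{vv}=b_v$ and $G_{vv'}=w(v,v')$. We claim that, for every $\nu\ge0$,
$$\sum_v\nu_vf_v^2=O\big(\|\nu\|_\infty+\delta\|\nu\|_1\big)\,\mathcal E(f). \tag{5}$$

Let $A$ be the constant in the first bound of (3). Let $t_j$ be the $\lceil2^jK/(2A)\rceil$th largest value of $|f_h|$ over the remaining hospitals, or 0 if there are too few. In particular $t_J=0$.

A star with $|N_\sigma|\ge2^jK$ has at least half its weight on leaves $v'$ with $|f_{v'}|\le t_j$. Among these, choose $v'$ to minimise $|f(\sigma,v')|$. Every leaf $v$ satisfies $(|f_v|-t_j)_+\le|f(\sigma,v)-f(\sigma,v')|$, and therefore
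$$\sum_vw_{\sigma,v}(|f_v|-t_j)_+^2\le6\sum_vw_{\sigma,v}f(\sigma,v)^2 .$$
Summing over these stars and the hospitals' idle options gives
$$\sum_h\mu_j(h)(|f_h|-t_j)_+^2\le6\,\mathcal E(f). \tag{6}$$

If $t_{j-1}>t_j$, then $\Omega(2^jK)$ hospitals have $|f_h|\ge t_{j-1}$. By (3) and (6), $(t_{j-1}-t_j)^2=O(\mathcal E(f)/(\delta K))$. Summing the differences yields
$$t_0^2=O\big(J^2\mathcal E(f)/(\delta K)\big)=O(\delta\,\mathcal E(f)).$$
Together with (6) for $j=0$, this proves (5) when $\nu$ is supported on hospitals.

For a couple $C$, equation (1) gives
$$f_C^2\le3\sum_{o\ni C}w_of(o)^2+3\sum_hw(C,h)f_h^2 .$$
The last sum is $O(\delta\,\mathcal E(f))$, by (4) and the case just proved. Multiplying by $\nu_C$ and summing completes the proof of (5).

In particular $G$ is positive definite. Call a vector $\rho$ *flat* if $\|\rho\|_1=O(1)$ and $\|\rho\|_\infty=O(1/K)$. We have $(\rho\cdot f)^2\le\|\rho\|_1\sum_v|\rho_v|f_v^2$. Apply (5) with $f=G^{-1}\rho$, both for flat vectors and for coordinate vectors. This gives $(G^{-1})_{vv}=O(1)$ and, for flat $\rho$,
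$$\rho^{\mathsf T}G^{-1}\rho=O(\delta),\qquad\|G^{-1}\rho\|_\infty=O(\sqrt\delta), \tag{7}$$
where the second bound uses Cauchy–Schwarz.

**Step 3: the update.** Expectations here are over the current choice $(C,\sigma)$. Let $\chi_o$ indicate that $o$ belongs to a waiting couple. Let $\pi_o=w_o/w(\sigma)$ for options of $\sigma$, and $\pi_o=0$ otherwise. Let $\kappa_o$ equal 1 if $C\in o$, equal $1/b_u$ if $u\in o$ and $C\notin o$, and equal 0 otherwise. Then, using (4),
$$\mathbb E\pi_o=\frac{\chi_ow_o}k,\qquad\mathbb E\kappa_o=\frac1k\Big(\chi_o+\sum_{h\in o}\lambda_h+O(1/K)\Big).$$

Given a random vector $\varphi=\varphi(C,\sigma)$ with mean zero and $\|\varphi\|_\infty\le1/100$, define
$$\eta_o=\frac{\mathbb E\kappa_o-\chi_o/k-\mathbb E[\kappa_o\varphi(o)]}{1-\mathbb E\kappa_o},\qquad z_o=w_o\big(1+\eta_o-\varphi(o)\big),\qquad w'_o=(1-\kappa_o)z_o+\pi_o .$$
If $k=\chi_o=1$, then $\kappa_o$ is always 1 and we put $\eta_o=0$. In all other cases the denominator is at least $1/2-o(1)$. These definitions give $\mathbb Ew'=w$ and $w_o/2\le z_o\le2w_o$.

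Put $y_o=\pi_o+\kappa_oz_o$, so that
$$\sum_oy_o=O(1),\qquad\mathbb Ey_o=O(w_o/k). \tag{8}$$

We now choose $\varphi$ so that $w'$ is feasible. Let $\rho^*_v=\sum_{o\ni v}(\pi_o-\kappa_oz_o)$. Let $D$ be the vector that vanishes except for
$$D_C=1-\sum_{o\ni C}z_o,\qquad D_u=1-\frac1{b_u}\sum_{o\ni u,\ o\not\ni C}z_o,$$
the second being omitted if there is no centre. Put $\rho=\rho^*-D$. Then $\rho_C=0$ and $\rho_u=-\sum_{o\ni u,C}z_o$. For every $v$ we have $|\rho_v|\le\sum_{o\ni v}y_o$, and (3), (4) and (8) show that $\rho$ is flat.

By (7), the continuous map $\varphi\mapsto G^{-1}(\rho-\mathbb E\rho)$ sends the compact convex set of permitted $\varphi$ into itself. By Brouwer's theorem it has a fixed point, which we use. Thus
$$G\varphi=\rho-\mathbb E\rho,\qquad\|\varphi\|_\infty=O(\sqrt\delta). \tag{9}$$

Let $R_v=\sum_{o\ni v}w'_o-b_v$, measured before the post is set aside. The vector $R$ differs from $\rho^*-G\varphi$ by a deterministic vector, and it has mean zero. Hence $R=D-\mathbb ED$. Fix $v$ and put $d=\mathbb ED_v$. There are three cases.

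- If $v\notin\{C,u\}$, then $R_v=-d$.
- If $v=C$, then $R_v=0$, because the $\pi_o$ sum to 1.
- If $v=u$, direct substitution gives $R_v=-(b_v-1)D_v$. Since also $R_v=D_v-d$, we get $R_v=-(1-1/b_v)d$.

So $R_v$ never changes sign, and its mean is zero. Therefore $R=0$, and (1) is maintained. It also follows that $G\varphi=\rho^*-\mathbb E\rho^*$.

**Step 4: the size of the correction.** For any fixed vector $g$, Cauchy–Schwarz and (8) give
$$\mathbb E(g^{\mathsf T}G\varphi)^2\le\mathbb E\Big(\sum_oy_o|g(o)|\Big)^2=O(\mathcal E(g)/k).$$
Taking $g=G^{-1}\nu$ and using (7), we get $\mathbb E(\nu\cdot\varphi)^2=O(\delta/k)$ for every flat $\nu$.

Row $v$ of (9) reads $\varphi_v=(\rho_v-\mathbb E\rho_v)/b_v-\nu\cdot\varphi$, where $\nu_v=0$ and $\nu_{v'}=w(v,v')/b_v$ otherwise. This $\nu$ is flat by (4). Flatness of $\rho$ and (8) give $\mathbb E\rho_v^2=O(b_v/(Kk))$. Hence
$$\mathbb E\varphi_v^2=O(\delta/k). \tag{10}$$

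We next check (2). For an option that does not belong to the chosen couple, $\eta_o=\sum_{h\in o}\lambda_h/k+O(\sqrt\delta/k)$. Its factor $\theta_o$ is therefore multiplied by
$$\big(1+\eta_o-\varphi(o)\big)\prod_{h\in o}(1-\lambda_h/k)=\big(1-\varphi(o)\big)\big(1+O(\sqrt\delta/k)\big).$$

For an option $(\sigma,v)$ of the chosen star, absorb $\xi_u/w(\sigma)$ into $\zeta_o$. Then $\theta_o$ is multiplied by $1-\lambda_v/k=(1-\varphi(o))(1+O(\sqrt\delta))$, and this happens only once. Changes to the chosen couple's other options are absorbed into $\zeta_o$.

Over the whole process, $\theta_o/\Theta_o=1+O(\sqrt\delta\log n)=1+o(1)$. So (2) persists until failure.

**Step 5: failure is unlikely.** Every monitored quantity is a martingale. We claim that each has increments $O(\sqrt\delta)$, with conditional variance $O(\delta/k)$.

For $\Theta_o$, this follows from (9) and (10).

The second and third kinds have the form $\sum_h\nu_h\xi_h$, where $\nu$ is a probability vector with $\nu_h/q_h\le\delta$. The increment is $\mathbb EX-X$, where $X=\nu_u\xi_u/(b_u(1-\lambda_u/k))$, and $X=0$ if there is no centre. Here $0\le X=O(\delta)$ and $\mathbb EX=O(1/k)$, which gives the claim.

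Finally, $Y_{h,j}$ is a non-negative constant plus $\sum_o\ell_ow_o$, where $0\le\ell_o\le2/K$ and $\sum_o\ell_ow_o\le1.1$. Its increment is $-\sum_o\ell_ow_o\varphi(o)$ plus the centred value of $\sum_o\ell_o(\pi_o-\kappa_oz_o)$. The first term obeys the claim by (9), (10) and Cauchy–Schwarz. By (8), the second has size $O(1/K)$ and variance $O(1/(Kk))$.

Freedman's inequality [11] applies to a martingale with increments bounded by $a$ and total conditional variance at most $V$. It bounds the probability of ever deviating by $t$ by $2\exp(-t^2/(2(V+at)))$. Here $t=0.1$, $a=O(\sqrt\delta)$ and $V=O(\delta\log n)$, so the bound is $\exp(-\Omega(\log^{5/4}n))$. There are $n^{O(1)}$ monitored quantities, so the process succeeds with probability at least $1/2$.

On success, every option involves at most one couple and at most one hospital. The matrix of (1) is then a bipartite incidence matrix with some unit columns added, so it is totally unimodular. Write the final weighting as a convex combination of integral solutions and sample one, $W$. Restoring the posts that were set aside makes $W$ feasible.

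Each $w_o$ is a non-negative martingale, so $\mathbb E[W_o\mathbf 1_{\text{success}}]\le w_o^0$. Conditioning on success proves Lemma 12. ∎
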